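# Componentwise Hölder Inference With Unknown Parameters: Sharp Error Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article strengthens the learning theorem for componentwise Hölder kinky inference. A new estimation rule for the same predictor needs no knowledge of the Hölder constants, the exponents or the noise level, and its uniform error bound involves only the true parameters. For $N$ random inputs, the bound is matched by a lower bound valid for every predictor. Without noise, it exceeds the optimal error for known parameters by a factor of order $\ln N$, and the sharp factor is found for every noise level. An explicit experiment reduces the loss to an oversampling factor $\ln\ln N$, and no fixed experiment removes it.**

***Index Terms*—Experiment design, inference algorithms, machine learning, nonlinear systems, set membership identification.**

## I. Introduction

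A predictive controller built on a learned model is usually certified through a bound on the model error at every admissible point. Lipschitz interpolation [2], also known as nonlinear set membership [3] or kinky inference, gives such bounds when the regularity of the plant is known. A single unknown constant is handled in [4]. Convergence rates for random inputs are given in [5] under bounded stochastic noise, and in [6] without noise. In these works, the metric on the inputs is fixed beforehand.

Manzano *et al.* [1] introduced *componentwise Hölder kinky inference* (CHoKI), where each input has its own constant and exponent, so that the metric is learned too. Their main result, [1, Th. 2], bounds the prediction error, but it has three limitations. The target must be Hölder continuous with the *fitted* exponents. A noise bound must be known. Finally, the bound contains the fitted constants, which are only shown to be bounded, so it guarantees no better rate when some inputs are irrelevant.

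Unknown anisotropy has also been studied outside control. Under Gaussian noise, it does not change the optimal uniform rate [7]. Without noise, universal linear approximation in $n$ variables needs an oversampling factor $(\ln N)^{n-1}$ [8]. The nonlinear method of Temlyakov [9] removes this factor in the uniform norm, but it chooses among candidates by their exact distance to the target, which the samples do not reveal. Adcock and Gupta [10] use only random samples, and bound the $L^2$ error on Sobolev classes with oversampling $\ln^3N\ln\ln N$.

The objective of this article is to determine which uniform error can be guaranteed from the data alone. The three limitations are removed by changing only how the parameters are estimated. For random inputs, the resulting bound (Theorem 1) has the best possible order in both the sample size and the noise level (Theorem 2).

A second contribution concerns experiments whose inputs can be chosen. An oversampling factor $\ln\ln N$ is shown to suffice (Theorem 3), whereas the accuracy available with known parameters is unattainable (Theorem 4). The exact loss for the best experiment is left open.

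*Notation:* The integers from $a$ to $b$ form the set $\mathbb I_a^b$. Absolute values, powers and inequalities act on vectors entrywise. Lebesgue measure is written $\operatorname{vol}$, and $\|f\|_\infty$ is the supremum norm. Given an integer base $B\ge2$ and $a\in\mathbb N_0^n$, the *$a$-cells* are the half-open boxes of the regular partition of $[0,1)^n$ with sides $B^{-a_j}$. The symbol $C_n$ stands for constants that depend only on $n$.

## II. Componentwise Hölder Inference With Unknown Parameters

Let $f:\mathcal W\to\mathbb R$ be the target, with the inputs scaled so that $\mathcal W=[0,1]^n$. Several outputs are handled one at a time. The data set is $\mathcal D=\{(w_i,\tilde y_i)\}$, $i\in\mathbb I_1^N$. The noise is bounded and otherwise arbitrary.

### A. Hölder Classes and Benchmark

A *triple* $\theta=(\mathcal L,\mathcal P,\epsilon)$ consists of constants $\mathcal L\in[0,\infty)^n$, exponents $\mathcal P\in(0,1]^n$ and a noise level $\epsilon\ge0$. Put

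$$\mathfrak d_\theta(h)=\sum_{j=1}^n\mathcal L_jh_j^{\mathcal P_j},\qquad d_\theta(v,w)=\mathfrak d_\theta(|v-w|).$$

Then $d_\theta$ is a pseudometric. The class $\mathcal H_\theta$ contains the functions with $|f(v)-f(w)|\le d_\theta(v,w)$ on $\mathcal W$.

*Definition 1:* A function $f$ *explains $\mathcal D$ under $\theta$* if $f\in\mathcal H_\theta$ and $|f(w_i)-\tilde y_i|\le\epsilon$ for all $i$. A *predictor* is any map from data sets to functions. For fixed inputs, its *worst-case error* $\mathcal E(\theta)$ is the supremum of its uniform error over all measurements and all $f$ that explain them under $\theta$.

The target explains $\mathcal D$ under an unknown triple $\theta_f=(\mathcal L_f,\mathcal P_f,\bar\epsilon)$. The results are expressed through

$$\rho_\theta(M)=\min\Big\{\mathfrak d_\theta(h):h\in(0,1]^n,\ \prod_jh_j\ge 1/M\Big\},\qquad M\ge1.\tag{1}$$

*Lemma 1:*

1. The function $\rho_\theta$ is nonincreasing, and $\rho_\theta(M/s)\le s\rho_\theta(M)$ for $1\le s\le M$.
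2. For each base $B$, there is $a\in\mathbb N_0^n$ with $\|a\|_1=\lfloor\log_BM\rfloor$ and $\mathfrak d_\theta(B^{-a})\le B\rho_\theta(M)$.
3. For a given $\theta$, the infimum of $\mathcal E(\theta)$ over all predictors and all sets of $N$ inputs lies between $\rho_\theta(N)/(2n)+\epsilon$ and $\rho_\theta(N)+\epsilon$.

All proofs are given in the appendix. By item 3, $\rho_\theta(N)+\epsilon$ is the benchmark for known parameters. To find its order, call input $j$ *active* if $\mathcal L_j>0$, and for $\mathcal L\neq0$ define

$$\frac1\beta=\sum_{j\text{ active}}\frac1{\mathcal P_j},\qquad s_j=\begin{cases}\beta/\mathcal P_j,&j\text{ active}\\0,&\text{otherwise.}\end{cases}\tag{2}$$

The vector $h_j=N^{-s_j}$ is admissible in (1) for $M=N$, and every admissible $h$ has $h_j\ge N^{-s_j}$ for some active $j$. Hence, $\rho_\theta(N)$ is of order $N^{-\beta}$.

### B. Estimation of the Parameters

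The CHoKI predictor [1] is

$$\hat{\mathfrak f}(q;\theta)=\tfrac12\min_i\big(\tilde y_i+d_\theta(q,w_i)\big)+\tfrac12\max_i\big(\tilde y_i-d_\theta(q,w_i)\big).\tag{3}$$

Let $R$ be a *covering vector*, meaning that every $q\in\mathcal W$ satisfies $|q-w_i|\le R$ for some $i$. Write $\hat\theta=(\hat{\mathcal L},\hat{\mathcal P},\hat\epsilon)$ for the fitted triple and $\hat{\mathfrak f}=\hat{\mathfrak f}(\cdot\,;\hat\theta)$. Assuming $\mathcal P_f=\hat{\mathcal P}$ and $\hat\epsilon\ge\bar\epsilon$, the bound of [1, Th. 2] reads

$$\|f-\hat{\mathfrak f}\|_\infty\le\mathfrak d_{\theta_f}(R)+\mathfrak d_{\hat\theta}(R)+\bar\epsilon+\hat\epsilon.\tag{4}$$

We keep the consistency constraint of [1], treat the noise level as a variable, and replace the validation cost by an index $J\ge0$:

$$\min_{\theta\in\mathcal T}J(\theta)\quad\text{s.t.}\quad|\tilde y_i-\tilde y_j|\le d_\theta(w_i,w_j)+2\epsilon,\quad i,j\in\mathbb I_1^N.\tag{5}$$

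The set $\mathcal T$ holds any prior knowledge, and may contain all triples. For $c\ge1$, a *$c$-solution* is a feasible triple whose cost is at most $c$ times the infimum.

*Lemma 2:* Let $\mathcal T$ contain all triples, and let $J$ be the minimum of finitely many terms $\ell(\rho_\theta(M)+\epsilon)$ with $\ell,M\ge1$. Then a 4-solution exists, and it can be found by solving finitely many linear programs.

The next result holds for any inputs. Its second item applies the classical argument for interpolatory algorithms [11].

*Proposition 1:* Let $\theta_f\in\mathcal T$, and let $\hat\theta$ be a $c$-solution of (5).

1. The function $\hat{\mathfrak f}$ explains $\mathcal D$ under $\hat\theta$, and (4) holds with no assumption on $\hat{\mathcal P}$ or $\hat\epsilon$.
2. If some predictor achieves $\mathcal E(\theta)\le\kappa J(\theta)$ for all $\theta\in\mathcal T$, then $\|f-\hat{\mathfrak f}\|_\infty\le(1+c)\kappa J(\theta_f)$.

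It remains to find which indexes can be achieved.

### C. Sharp Bound for Random Inputs

*Assumption 1:* There is $\gamma\in(0,1]$ such that $\Pr(w_i\in A\mid w_1,\dots,w_{i-1})\ge\gamma\operatorname{vol}(A)$ for all $i$ and all Borel sets $A\subseteq\mathcal W$.

Define

$$J_N(\theta)=\min_{\ell\in\mathbb I_2^N}\ \ell\,\big(\rho_\theta(N^{1-1/\ell})+\epsilon\big),\tag{6}$$

$$\Psi_N(\theta)=\big(\rho_\theta(N)+\epsilon\big)\left(1+\frac{\ln N}{\ln\big(2+\epsilon/\rho_\theta(N)\big)}\right),\tag{7}$$

with $\Psi_N(\theta)=\epsilon$ if $\mathcal L=0$. The main result follows.

***Theorem 1:*** *Let Assumption 1 hold and $N\ge\max\{2^n,(288/\gamma)^2\}$. With probability at least $1-1/N$, the inputs have the following property. For all measurements, every $\theta_f\in\mathcal T$, every $f$ that explains $\mathcal D$ under $\theta_f$, and every $c$-solution of (5) with $J=J_N$,*

$$\|f-\hat{\mathfrak f}\|_\infty\le\frac{10^4c}{\gamma}\,J_N(\theta_f)\le\frac{4\cdot10^4c}{\gamma}\,\Psi_N(\theta_f).\tag{8}$$

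The rule uses neither $\theta_f$ nor $\gamma$, and no fitted quantity appears in the bound. The numerical constants have not been optimized. They do not affect the limiting error $2\bar\epsilon$ of [1], which can be retained without knowing $\bar\epsilon$.

*Corollary 1:* Fix $\theta_f$ and $\gamma$. In Theorem 1, take $c=1$ and $\mathcal T=\{\theta:\|\mathcal L\|_1\le\ln N,\ \min_j\mathcal P_j\ge(\ln N)^{-1/2}\}$. With probability tending to one, both (8) and $\|f-\hat{\mathfrak f}\|_\infty\le2\bar\epsilon+o(1)$ hold.

To show that (8) is sharp, each $\theta$ with $\mathcal L\ne0$ is paired with a *rival* $\theta'$ having the same noise level. It is obtained in one of two ways:

- (a) Two inputs $i,j$ with $s_i\ne s_j$ are exchanged.
- (b) For two active inputs $i\neq j$ and $\eta=s_j/2$, the constant $\mathcal L_i$ is multiplied by $N^{\eta\mathcal P_i}$ and $\mathcal L_j$ by $N^{-\eta\mathcal P_j}$.

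If $n\ge2$, at least one option is available.

***Theorem 2:*** *Let $n\ge2$, and let the inputs be independent and uniform. Fix $\mathcal L\ne0$ and $\mathcal P$, let $\epsilon\ge0$ depend arbitrarily on $N$, and let $\theta'$ be a rival of $\theta=(\mathcal L,\mathcal P,\epsilon)$. There is $\kappa>0$, depending only on $(\mathcal L,\mathcal P)$, such that with probability tending to one every predictor satisfies*

$$\mathcal E(\theta)\ge\kappa\Psi_N(\theta)\quad\text{or}\quad\mathcal E(\theta')\ge\kappa\Psi_N(\theta').$$

Thus, the order in (8) cannot be improved even when the noise level is known and only two triples are possible. Option (b) shows that known exponents do not remove the loss either.

Both proofs use chains of data points whose links are measured alternately in two metrics. Such paths are classical in the approximation by sums of univariate functions [12]. The upper bound adapts the breadth-first method for the diameter of random graphs [13].

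*Remark 1:* With $\hat\theta=\theta_f$, uniform inputs and no noise, (4) gives the order $(\ln N/N)^\beta$. This is smaller than $N^{-\beta}\ln N$ whenever $\beta<1$. Hence, gaps between random inputs do not account for the loss in Theorem 2.

*Remark 2:* Consecutive regressors of a dynamical model share entries, so they violate Assumption 1. It suffices that a subsequence of length $N$ satisfies it, since inequality (9) in the appendix persists when data are added.

*Remark 3:* The predictor still has the form (3), so the constraint tightening of [1, Sec. III] applies to it. The known error bound required there follows from (8) and prior bounds on the disturbance and on the single number $J_N(\theta_f)$ for each output.

## III. Designed Experiments

If the inputs can be chosen, as when a simulator is available, most of the loss disappears.

***Theorem 3:*** *For each $n$ and all large $N$, there is an explicit set of at most $N$ inputs with the following property. If $\theta_f\in\mathcal T$ and $\hat\theta$ is a $c$-solution of (5) with $J(\theta)=\rho_\theta(N/\ln\ln N)+\epsilon$, then*

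$$\|f-\hat{\mathfrak f}\|_\infty\le c\,C_n\big(\rho_{\theta_f}(N/\ln\ln N)+\bar\epsilon\big).$$

The set is a union of interleaved polynomial nets of Faure's type [14]. The last result shows that some loss is unavoidable for inputs fixed before the measurements are taken.

***Theorem 4:*** *Let $n\ge2$. Then*

$$\inf\ \sup_\theta\ \frac{\mathcal E(\theta)}{\rho_\theta(N)+\epsilon}\longrightarrow\infty\qquad(N\to\infty),$$

*where the infimum is over all sets of $N$ inputs and all predictors. This holds even if the supremum is restricted to $\mathcal P=(1,\dots,1)$ and $\epsilon=1$.*

Its proof separates points of low, medium and high degree, in the manner of lower bounds for bounded-depth superconcentrators [15].

## IV. Case Study

Consider the function $f(w)=2w_1^2+\sqrt{|w_2|}/2$ of [1, Example 1], with its domain rescaled and $n-2$ irrelevant inputs appended. The exponents fitted in [1] are $(1,0.75)$. The target is not Hölder continuous with those exponents, so [1, Th. 2] does not cover that fit.

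Suppose that the valid exponents $(1,1/2,1,\dots,1)$ are supplied. Every covering vector satisfies $\prod_j\min\{1,2R_j\}\ge1/N$. Hence, the right side of (4) is at least of order $N^{-1/(n+1)}$ whenever the fitted constants stay away from zero.

In contrast, (2) gives $\beta=1/3$ for every $n$, which yields the following orders.

| Noise level $\bar\epsilon$ | Known parameters, best inputs | Unknown parameters, random inputs | Unknown parameters, inputs of Theorem 3 |
|---|---|---|---|
| $0$ | $N^{-1/3}$ | $N^{-1/3}\ln N$ | $(\ln\ln N/N)^{1/3}$ |
| $N^{-1/3}\ln N$ | $\bar\epsilon$ | $\bar\epsilon\,\ln N/\ln\ln N$ | $\bar\epsilon$ |
| $\ge N^{-1/4}$ | $\bar\epsilon$ | $\bar\epsilon$ | $\bar\epsilon$ |

By Theorem 2, no predictor improves the orders for random inputs on both the class of $f$ and the class obtained by exchanging $w_1$ and $w_2$.

## Appendix

*Proof of Lemma 1:* Let $h$ attain (1).

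1) Monotonicity is clear. If $\prod_jh_j<s/M$, enlarge entries of $h$, keeping them at most one, until the product is $s/M$. No entry grows by a factor above $s$, so neither does $\mathfrak d_\theta(h)$.

2) Round each $h_j$ up to a power $B^{-a_j}$. Then $B^{\|a\|_1}\le M$, and $\mathfrak d_\theta$ grows by a factor at most $B$. Increase entries of $a$ if necessary.

3) Let $M=N$. Divide axis $j$ into $\lfloor1/h_j\rfloor$ equal intervals, and predict on each box by a measurement at its center. This gives the upper bound.

Conversely, for any inputs let $r=\max_q\min_id_\theta(q,w_i)$. Both functions $\pm(\epsilon+\min_id_\theta(\cdot,w_i))$ explain zero measurements, so $\mathcal E(\theta)\ge r+\epsilon$. The cube is covered by $N$ boxes with sides $\min\{1,2(r/\mathcal L_j)^{1/\mathcal P_j}\}$, read as one for inactive $j$. Hence, $\rho_\theta(N)\le2nr$. ∎

*Proof of Lemma 2:* Choose an integer $m\ge1$ such that every nonzero coordinate difference between inputs is at least $2^{-m}$. Given a feasible triple, round its exponents up to multiples of $1/m$ and double $\mathcal L$. Feasibility is preserved, because $2x^{1/m}\ge1$ for $x\ge2^{-m}$, and $\rho_\theta$ at most doubles.

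By Lemma 1, restricting (1) to vectors $h=2^{-a}$ costs at most another factor two. Finitely many choices of $(\mathcal P,\ell,M,a)$ remain. For each, the problem is a feasible linear program in $(\mathcal L,\epsilon)$ whose objective is at least $J$. The best of their solutions is a 4-solution. ∎

*Proof of Proposition 1:* The minimum and the maximum in (3) belong to $\mathcal H_{\hat\theta}$. By feasibility, their values at $w_i$ lie in $[\tilde y_i-2\hat\epsilon,\tilde y_i]$ and $[\tilde y_i,\tilde y_i+2\hat\epsilon]$, respectively. Hence, $\hat{\mathfrak f}$ explains $\mathcal D$ under $\hat\theta$, as in [1, Lemmas 1 and 6]. The triangle inequality through a point with $|q-w_i|\le R$ gives (4).

Since $\theta_f$ is feasible, $J(\hat\theta)\le cJ(\theta_f)$. The output of the predictor in item 2 is within $\kappa J(\theta_f)$ of $f$ and within $\kappa J(\hat\theta)$ of $\hat{\mathfrak f}$. ∎

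For Theorems 1 and 3, it will be shown that any $f$ and $g$ that explain the same data under $\theta$ and $\theta'$ satisfy

$$\|f-g\|_\infty\le\kappa\big(J(\theta)+J(\theta')\big).\tag{9}$$

Taking $g=\hat{\mathfrak f}$ then bounds the error by $2c\kappa J(\theta_f)$. Note that $|f-g|\le\epsilon+\epsilon'$ at the inputs. By continuity, only queries in $[0,1)^n$ need to be considered.

*Proof of Theorem 1:* Cells are taken in base two. Put $\nu=\gamma N/2$ and $\Lambda=256\ln N$. The hypothesis on $N$ gives $\nu\ge144\sqrt N\ge\Lambda$. The *mass* of a set is $\nu$ times its volume.

*Step 1 (Poisson subsample).* By Assumption 1, the inputs can be generated from infinite independent sequences of uniform points and of coins with success probability $\gamma$. On success, $w_i$ is the $i$th uniform point. Otherwise, it is drawn from the residual conditional law.

Let $N'$ be an independent Poisson variable with mean $N/2$. The successful points among the first $N'$ form a Poisson process of intensity $\nu$. They are all inputs unless $N'>N$, which has probability at most $2^{-N}\mathbb E\,2^{N'}\le e^{-N/6}$.

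*Step 2 (short chains).* Fix an $a$-cell $A$ and a $b$-cell $A'$ that intersect, with masses $K,K'\ge144$. We construct cells $S\supseteq A$ and $S'\supseteq A'$, of masses at most $\max\{K,2\Lambda\}$ and $\max\{K',2\Lambda\}$, for which the following fails with probability at most $5N^{-8}$:

(C) For every integer $\ell_0\ge2$ with $KK'\ge N^{1/\ell_0}$, there are Poisson points $z_1\in S,z_2,\dots,z_H\in S'$, with $H\le10\ell_0$ odd, such that $z_l,z_{l+1}$ share a $b$-cell for odd $l$ and an $a$-cell for even $l$.

Let $E$ be the $\min\{a,b\}$-cell containing $A$ and $A'$, and let $Q\le N$ be its mass. If $Q<\Lambda$, double one side of $E$ at a time to obtain a cell $S=S'$ with mass in $[\Lambda,2\Lambda)$. It is empty with probability at most $e^{-\Lambda}$. Otherwise, (C) holds with $H=1$.

If $Q\ge\Lambda$, obtain $S$ and $S'$ by doubling sides of $A$ and $A'$ within $E$ until their masses are at least $\Lambda$. Call the $a$-cells in $E$ *rows* and the $b$-cells in $E$ *columns*. Each row meets each column in a box of mass $KK'/Q$. Join them if this box contains a Poisson point. The edges of this bipartite graph are independent.

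First, any vertex set of mass at least $Q/12$ on one side has an edge to any set of mass at least $Q/2$ on the other. Indeed, there are at most $Q/72$ vertices, so this fails with probability at most

$$2^{Q/72}e^{-Q/24}\le e^{-\Lambda/32}.\tag{10}$$

Next, run a breadth-first search whose layer zero consists of the rows in $S$. Stop once the reached vertices on one side have mass at least $Q/12$. Before stopping, let the current layer have mass $\mu$, and let the opposite side have $m$ unreached vertices, each of mass $K^*\in\{K,K'\}$. Then $mK^*\ge Q/2$.

Given the search so far, the size $X$ of the next layer is binomial with $m$ trials and success probability $1-e^{-x}$, where $x=\mu K^*/Q$. For $u=\max\{1,x\}$,

$$e^{-x}+(1-e^{-x})e^{-u}\le e^{-x/3}.$$

For $x\le1$, this holds because the left side is at most $1-(1-e^{-1})^2x$. For $x\ge1$, it follows from $2-e^{-x}\le e^{2x/3}$. Markov's inequality for $e^{-uX}$ gives

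$$\Pr\big(X\le mx/(6u)\big)\le e^{-mx/6}\le e^{-\mu/12}.$$

Outside this event, the next layer has mass at least $\min\{\mu K^*,Q\}/12$. So either the search stops, or the layer mass grows by a factor at least $K^*/12\ge\sqrt{K^*}\ge12$. The probability of any failure is at most $\sum_{i\ge0}\exp(-12^{i-1}\Lambda)\le2e^{-\Lambda/12}$.

Without failures, the search stops by layer $4\ell_0$, since otherwise that layer would have mass at least $\Lambda(KK')^{\ell_0}>N$. By the property behind (10), more than half of the rows are then within distance $4\ell_0+2$ of $S$. The same holds for $S'$. Thus, a row in $S$ is joined to a column in $S'$ by at most $8\ell_0+4\le10\ell_0$ edges, which gives (C). The total failure probability is at most $5e^{-\Lambda/32}=5N^{-8}$.

*Step 3 (union bound).* Put $k=\lfloor\log_2N\rfloor$. At most $\binom{k+n}{n}N\le N^3$ cells have volume at least $1/N$. Hence, except with probability $5N^{-2}+e^{-N/6}\le1/N$, property (C) holds for all pairs $A,A'$, and the points $z_l$ are inputs.

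*Step 4 (error bound).* Let $\ell,\ell'$ attain (6) for $\theta,\theta'$. Apply Lemma 1 with $M=\gamma N^{1-1/\ell}/288\ge1$. It gives $a$ whose cells have mass $K\ge144N^{1/\ell}$, with

$$t:=\mathfrak d_\theta(2^{-a})\le(576/\gamma)\,\rho_\theta(N^{1-1/\ell}).$$

Define $b,K',t'$ likewise from $\theta'$. For a query $q$, apply (C) to the two cells containing it, with $\ell_0=\min\{\ell,\ell'\}$.

Since $N^{-1/\ell}\ln N\le\ell/e$, each side of $S$ exceeds that of $A$ by a factor at most $\max\{1,2\Lambda/K\}\le2\ell$. Therefore, $|f(q)-f(z_1)|\le2\ell t$, and similarly $|g(z_H)-g(q)|\le2\ell't'$. Telescoping along $f(q),f(z_1),g(z_1),g(z_2),f(z_2),\dots,g(z_H),g(q)$ yields

$$\begin{aligned}|f(q)-g(q)|&\le2\ell t+2\ell't'+5\ell_0(t+t')+10\ell_0(\epsilon+\epsilon')\\&\le(4032/\gamma)\big(J_N(\theta)+J_N(\theta')\big).\end{aligned}$$

This is (9), and the first inequality in (8) follows.

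For the second, write $\rho=\rho_\theta(N)$. The case $\rho=0$ is immediate. Otherwise, take $\ell=\max\{2,\lceil\ln N/\ln(2+\epsilon/\rho)\rceil\}$. Lemma 1 gives $\rho_\theta(N^{1-1/\ell})\le N^{1/\ell}\rho\le2\rho+\epsilon$. Hence, $J_N(\theta)\le2\ell(\rho+\epsilon)\le4\Psi_N(\theta)$. ∎

*Proof of Corollary 1:* For large $N$, $\theta_f\in\mathcal T$. The minimum in (5) is attained, since $J_N$ is continuous with compact sublevel sets in $\mathcal T$. Moreover,

$$2\hat\epsilon\le J_N(\hat\theta)\le J_N(\theta_f)\le2\bar\epsilon+2\rho_{\theta_f}(\sqrt N).$$

Divide $\mathcal W$ into $\lceil N^{1/(2n)}\rceil^n$ equal cubes. Each is empty with probability at most $\exp(-\gamma2^{-n}\sqrt N)$. So, with probability tending to one, $R_j=N^{-1/(2n)}$ defines a covering vector. For all $\theta\in\mathcal T$, $\mathfrak d_\theta(R)\le(\ln N)\exp(-\sqrt{\ln N}/(2n))\to0$. Now apply (4). ∎

For the lower bounds, let $\theta,\theta'$ have the same noise level $\epsilon$. A *chain* from $q$ to $w$ is a sequence $q=z_0,z_1,\dots,z_{m+1}=w$ whose $m\ge0$ interior points are inputs. The link $(z_l,z_{l+1})$ is measured by $d_\theta$ for even $l$ and by $d_{\theta'}$ for odd $l$. The *cost* is the sum of the link lengths plus $2m\epsilon$. Let $\omega(q)$ be the infimum cost of chains from $q$ to $q$ with odd $m$.

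*Lemma 3:* Every predictor satisfies $\mathcal E(\theta)+\mathcal E(\theta')\ge\omega(q)$. The infimum is attained by a chain with distinct interior points.

*Proof:* Let $f(w)$ and $g(w)$ be the infimum costs from $q$ to $w$ with even and odd $m$, respectively. Varying the last link shows that $f\in\mathcal H_\theta$ and $g\in\mathcal H_{\theta'}$. Repeating the endpoint shows that $|f-g|\le2\epsilon$ at each input. So both functions explain the measurements $(f(w_i)+g(w_i))/2$, while $g(q)-f(q)=\omega(q)$.

Suppose that two interior points coincide, say $z_l=z_{l'}$ with $l<l'$. If $l'-l$ is even, delete $z_{l+1},\dots,z_{l'}$. If it is odd, delete $z_l,\dots,z_{l'}$ and use the triangle inequality. The parity of $m$ is preserved and the cost does not increase. ∎

*Proof of Theorem 2:* Constants here depend only on $(\mathcal L,\mathcal P)$. Both $\rho_\theta(N)$ and $\rho_{\theta'}(N)$ are of order $N^{-\beta}$. In case (b), this follows from the argument after (2) with $(s_i+\eta,s_j-\eta)$ in place of $(s_i,s_j)$. Hence, $\Psi_N(\theta)$ and $\Psi_N(\theta')$ have the same order. If $\epsilon>N^{-\beta/2}$, that order is $\epsilon$, and Lemma 1 suffices.

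Otherwise, put $x=\epsilon N^\beta$ and

$$t=\tau\,\frac{N^{-\beta}+\epsilon}{\ln(2+x)},$$

where $\tau\in(0,\beta]$ is a constant fixed below. For active $j$, let $V_j=\int_{\mathbb R}\exp(-\mathcal L_j|u|^{\mathcal P_j}/t)\,du$, and otherwise let $V_j=1$. Each $V_j$ is a constant times $t^{s_j/\beta}$. Define $V_j'$ likewise from $\theta'$. For both types of rival,

$$V:=\prod_jV_j=\prod_jV_j'=Ct^{1/\beta}.$$

For all $v,v'\in\mathcal W$, the integrals of $e^{-d_\theta(v,\cdot)/t}$ and $e^{-d_{\theta'}(\cdot,v')/t}$ over $\mathcal W$ are at most $V$. The integral of their product is at most $V_*=\prod_j\min\{V_j,V_j'\}$.

In case (a), $V_*/V\le C't^{|s_i-s_j|/\beta}$, and in case (b), $V_*/V=N^{-\eta}$. Since $t\le3N^{-\beta/2}$, there is a constant $\zeta>0$ with $V_*/V\le N^{-\zeta}$ for large $N$.

Considering $x\le1$ and $x\ge1$ separately gives

$$NVe^{-2\epsilon/t}=C\Big(\frac{\tau(1+x)}{\ln(2+x)}\Big)^{1/\beta}(2+x)^{-\frac{2x}{\tau(1+x)}}\le C(3\tau)^{1/\beta}.$$

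Fix $\tau$ so that this is at most $1/2$.

For a fixed $q$, sum $\exp(-\text{cost}/t)$ over the chains from $q$ to $q$ with an odd number of distinct interior points. Integrating $z_1$ first contributes at most $V_*$, and each subsequent point contributes at most $V$. Thus,

$$\mathbb E\,e^{-\omega(q)/t}\le\sum_{m\ge1}N^me^{-2m\epsilon/t}V_*V^{m-1}\le N^{-\zeta}.$$

By Markov's inequality, $\omega(q)\ge(\zeta/2)\,t\ln N$ with probability at least $1-N^{-\zeta/2}$. Since $\ln(2+x)\le\ln N$ for large $N$, the quantity $t\ln N$ has the order of $\Psi_N(\theta)$. Lemma 3 completes the proof. ∎

*Proof of Theorem 3:* Let $B$ be the smallest prime above $n$, and identify base-$B$ digits with the field $\mathbb F_B$. Fix $k\ge4$ and put $m=\lceil(k+n)/2\rceil$. The *position* $(j,p)$, with $p\in\mathbb I_1^k$, is the $p$th digit of coordinate $j$. Later digits of the inputs are zero. For $\|a\|_1=k$, an $a$-cell is specified by the digits in $[a]=\{(j,p):p\le a_j\}$.

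*Step 1 (construction).* A *net* is specified by a set $\Omega$ of positions, a set $I\subseteq\mathbb I_1^n$ and integers $u\geq0$, $0\le s\le m$. It has one point for each pair $\phi,\phi'\in\mathbb F_B[x]$ with $\deg\phi<m+s$ and $\deg\phi'<m-s$.

In coordinate $j$, the successive positions in $\Omega$ receive the successive Taylor coefficients at $x=j$ of $x^u\phi$ if $j\in I$, and of $\phi$ otherwise. The remaining positions receive those of $\phi'$.

Since $x^u$ does not vanish at $1,\dots,n$, the Chinese remainder theorem shows that the net meets every $a$-cell whenever

$$\#(\Omega\cap[a])\le m+s,\qquad\#([a]\setminus\Omega)\le m-s.\tag{11}$$

For $\sigma\in\{0,1\}$, let $\Omega_\sigma$ contain the positions with $p\equiv\sigma\pmod2$. The *basic net* has $\Omega=\Omega_0$ and $u=s=0$. It satisfies (11) for all $a$ with $\|a\|_1=k$.

For the other nets, choose $\sigma$, a coordinate $i$, a power of two $r$ with $1\le r\le k/4$, and a residue $v$ modulo 8. Cut the positions of coordinate $i$ into consecutively numbered *runs* of length $2r$, the last possibly shorter. Obtain $\Omega$ from $\Omega_\sigma$ by adding the runs numbered $v$ modulo 8 and removing those numbered $v+4$ modulo 8. Take every $I$, every $s\in\{0,r\}$ and every $u\in\{0,r,\dots,(8n-1)r\}$.

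The experiment is the union of all these nets. It has at most $C_nB^k\ln k$ points. The largest $k$ for which this bound is at most $N$ satisfies $B^k\ge N/(C_n\ln\ln N)$.

*Step 2 (reduction).* Let $f,g$ be as in (9). By Lemma 1, there are $a,b$ with $\|a\|_1=\|b\|_1=k$ such that

$$t:=\mathfrak d_\theta(B^{-a})\le C_n\rho_\theta(N/\ln\ln N),$$

and likewise for $t':=\mathfrak d_{\theta'}(B^{-b})$. Fix $q$ and a point $z^*$ of the basic net in its $b$-cell. Let $i$ maximize $a_i-b_i$, and call the maximum $D$.

If $D\le3$, passing through $z^*$ gives $|f(q)-g(q)|\le B^3t+t'+\epsilon+\epsilon'$.

If $D\ge4$, choose $r$ with $4r\le D<8r$. The positions $b_i<p\le a_i$ of coordinate $i$ contain a whole run, numbered $v$, and do not meet the runs $v\pm4$. Take the corresponding $\Omega$, for either $\sigma$, and let $I=\{j:a_j>b_j\}$.

The modified runs in $[a]$ alternately add and remove $r$ positions, and the last one adds. Their net contribution is therefore some $s\in\{0,r\}$. All of them except run $v$ lie in $[b]$, and run $v$ is disjoint from $[b]$. Hence, (11) holds and

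$$\#(\Omega\cap[b])\le m+s-r.\tag{12}$$

*Step 3 (moves).* Let $\pi=\prod_j(x-j)^{o_j}$, where $o_j$ counts the positions of $\Omega\cap[b]$ in coordinate $j$. A *move* from an $a$-cell picks a point of one of these nets in that cell, and replaces its polynomial $\phi$ by $\phi+\pi\psi$, with $\deg\psi<r$.

By (12), the new point is in the same net. It lies in the same $b$-cell, so the values of $f$ at the two points differ by at most $t'+2(\epsilon+\epsilon')$. The move ends in the $a$-cell of the new point.

Within $[a]$, only the digits in $U=\Omega\cap([a]\setminus[b])$ can change. They lie in coordinates $j\in I$. Their increments are the consecutive Taylor coefficients of $x^u\pi\psi$ at $j$, starting from order $o_j$, whichever point was picked.

Make one move for each of the $8n$ values of $u$. The total increments are then those coefficients of $\pi\chi$, where $\chi$ is an arbitrary polynomial of degree below $8nr$. We have $\#U\le nD<8nr$, and $\pi/(x-j)^{o_j}$ does not vanish at $j$. By the Chinese remainder theorem, the digits in $U$ can be given any values.

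Start from the $a$-cell of $q$, and match these digits to those of $z^*$, first for $\sigma=0$ and then for $\sigma=1$. No removed run meets $[a]\setminus[b]$, so the two sets $U$ cover it. After $16n$ moves, the $a$-cell of $z^*$ is reached. Therefore,

$$|f(q)-g(q)|\le(16n+1)\big(t+t'+2\epsilon+2\epsilon'\big).$$

This proves (9) with $\kappa=C_n$. ∎

*Proof of Theorem 4:* Suppose that, for infinitely many $N$, some inputs and predictor keep the supremum below a fixed $\kappa$. Put $k=\lfloor\log_2N\rfloor$. For $i\in\mathbb I_0^k$, let $\theta_i$ have unit exponents, $\epsilon=1$ and $\mathcal L=(2^i,2^{k-i},0,\dots,0)$, and write $d_i=d_{\theta_i}$. Then $\rho_{\theta_i}(N)\le2$, and a $d_i$-ball of radius $r$ has volume at most $8r^2/N$.

Fix an integer $T>6\kappa$. By Lemma 3, for each pair $\theta_i,\theta_j$, every $q$ has a chain to itself with odd $m\le T$ and cost at most $T$. We find a pair for which this is impossible.

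Let $\deg_i(z)$ count the inputs within $d_i$-distance $2T$ of the input $z$. Let $p_N(x)$ be the fraction of pairs $(i,z)$ with $\deg_i(z)=x$. Along a subsequence, $p_N$ converges pointwise to some $p$ with $\sum_xp(x)\le1$.

Put $\eta=1/(200T^3)$. Choose positive integers $x_1,\dots,x_T$ successively so that

$$\Pi_{l-1}\sum_{x>x_l}p(x)<\eta,\qquad\Pi_l=x_1\cdots x_l,\quad\Pi_0=1.$$

Then choose integers $D,y$ with $\Pi_T2^{-D}\le\eta$ and $4^D/y\le\eta$. None of these numbers depends on $N$. Define

$$u_i=\frac1N\sum_{l=1}^T\Pi_{l-1}\,\#\{z:x_l<\deg_i(z)\le y\}.$$

For large $N$ in the subsequence, the average of the $u_i$ is below $T\eta$, and $k\ge2D$. Hence, some $i$ and $j=i+D$ satisfy $u_i+u_j\le4T\eta$.

Fix this pair and put $\deg=\max\{\deg_i,\deg_j\}$. Given $z_{l+1}$, at most $x_l$ inputs with $\deg\le x_l$ can serve as $z_l$, since any two candidates are within $2T$ of each other in the metric of that link. The chain of each $q$ falls into one of three cases.

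1. *Some interior point has degree above $y$.* The metrics $d_i,d_j$ differ by a factor at most $2^D$. So more than $y$ inputs lie within $d_i$-distance $3T2^D$ of $q$. By Markov's inequality, these queries have volume at most $72T^24^D/y\le72T^2\eta$.

2. *All degrees are at most $y$, and there is a first $l$ with $\deg(z_l)>x_l$.* Counting backward from $z_l$ leaves at most $N(u_i+u_j)$ choices for $z_1$. Since $d_i(q,z_1)\le T$, these queries have volume at most $32T^3\eta$.

3. *For all $l$, $\deg(z_l)\le x_l$.* There are at most $TN\Pi_T$ such interior sequences. For each, the conditions $d_i(q,z_1)\le T$ and $d_j(z_m,q)\le T$ confine $q$ to volume $4T^22^{-k-D}\le8T^22^{-D}/N$. These queries have volume at most $8T^3\eta$.

The total volume is at most $112T^3\eta<1$, a contradiction. ∎

## References

[1] J. M. Manzano, D. Muñoz de la Peña, J.-P. Calliess, and D. Limon, "Componentwise Hölder inference for robust learning-based MPC," *IEEE Trans. Autom. Control*, vol. 66, no. 11, pp. 5577–5583, 2021.

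[2] A. Sukharev, "Optimal method of constructing best uniform approximations for functions of a certain class," *USSR Comput. Math. Math. Phys.*, vol. 18, no. 2, pp. 21–31, 1978.

[3] M. Milanese and C. Novara, "Set membership identification of nonlinear systems," *Automatica*, vol. 40, no. 6, pp. 957–975, 2004.

[4] J.-P. Calliess, S. J. Roberts, C. E. Rasmussen, and J. Maciejowski, "Lazily adapted constant kinky inference for nonparametric regression and model-reference adaptive control," *Automatica*, vol. 122, 2020, Art. no. 109216.

[5] J. W. Huang, S. Roberts, and J.-P. Calliess, "Lipschitz interpolation: Non-parametric convergence under bounded stochastic noise," 2023, arXiv:2310.07039.

[6] B. Bauer, L. Devroye, M. Kohler, A. Krzyżak, and H. Walk, "Nonparametric estimation of a function from noiseless observations at random points," *J. Multivariate Anal.*, vol. 160, pp. 93–104, 2017.

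[7] K. Bertin, "Sharp adaptive estimation in sup-norm for $d$-dimensional Hölder classes," *Math. Methods Statist.*, vol. 14, pp. 267–298, 2005.

[8] V. N. Temlyakov, "Approximation by elements of a finite-dimensional subspace of functions from various Sobolev or Nikol'skii spaces," *Mat. Zametki*, vol. 43, pp. 770–786, 1988.

[9] V. N. Temlyakov, "On universal sampling recovery in the uniform norm," 2023, arXiv:2307.04017.

[10] B. Adcock and A. Gupta, "Universal, sample-optimal algorithms for recovery of anisotropic functions from i.i.d. samples," 2026, arXiv:2604.07660.

[11] J. F. Traub, G. W. Wasilkowski, and H. Woźniakowski, *Information-Based Complexity*. Academic Press, 1988.

[12] S. P. Diliberto and E. G. Straus, "On the approximation of a function of several variables by the sum of functions of fewer variables," *Pacific J. Math.*, vol. 1, pp. 195–210, 1951.

[13] B. Bollobás, *Random Graphs*, 2nd ed. Cambridge Univ. Press, 2001.

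[14] H. Faure, "Discrépance de suites associées à un système de numération (en dimension $s$)," *Acta Arith.*, vol. 41, pp. 337–351, 1982.

[15] D. Dolev, C. Dwork, N. Pippenger, and A. Wigderson, "Superconcentrators, generalizers and generalized connectors with limited depth," in *Proc. 15th ACM Symp. Theory Comput.*, 1983, pp. 42–51.
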